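# Superpolynomial Stalling in Smallest-Enclosing-Ball Computation with Farthest-Point Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pivoting algorithm of Fischer, Gärtner, and Kutz for the smallest enclosing ball has two choices to make: which support point to drop, and which point to insert when several block the shrinking ball at once. Its implementation inserts the point farthest from the affine hull of the support. We show that, in exact arithmetic, no dropping rule makes this insertion rule polynomial.

We construct degenerate sets of $n$ rational points on which, from at least half of the starting points, every run with this insertion rule takes $n^{(1/4-o(1))\log_2 n}$ iterations. In each fixed dimension $d\ge3$ we obtain $\Omega(n^{d-2})$. From the same starting points, Bland's insertion rule admits a run of fewer than $n$ iterations, whatever the order of the points.

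The construction also applies to linear programming. If ties in the ratio test go to the largest pivot element, then from a suitable degenerate basis the simplex method needs superpolynomially many pivots under every rule for the entering variable.

## 1 Introduction

Fischer, Gärtner, and Kutz [1] compute the smallest enclosing ball of $n$ points in $\mathbb R^d$ by shrinking an enclosing ball while maintaining a set $T$ of support points on its boundary. They prove termination under an adaptation of Bland's rule and leave the number of iterations unbounded. Finding Bland's rule slow, they use a heuristic in their code. It drops the support point with the most negative coefficient, and among points that block the ball simultaneously it inserts the one farthest from $\operatorname{aff}(T)$. We call the latter choice *farthest insertion*. It protects the linear algebra from nearly dependent support sets, so one would like to keep it and look for a better dropping rule.

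Most lower bounds for pivoting methods do not exclude such a repair, since they are built against particular rules. This is true of the Klee–Minty cube [2] and of the deformed products of Amenta and Ziegler [3], which give $\Omega(n^{\lfloor d/2\rfloor})$ simplex pivots in fixed dimension. It is also true of the exponential bounds for Wolfe's minimum-norm-point method by De Loera et al. [4] and by Disser and Mosis [5]. Black [6] and Disser et al. [7] treat whole classes of simplex rules. Bach et al. [8] treat all rules of the active-set method, but their objective is a nonlinear convex function that is *maximized*.

The closest earlier work concerns degenerate vertices of linear programs. There, farthest insertion corresponds to the usual preference for the largest pivot element in the ratio test [9]. Hall and McKinnon [10] show that the simplex method can then cycle under two standard entering rules. In the other direction, Kukharenko and Sanità [11] prove that a nonoptimal vertex can be left after linearly many pivots if both the entering and the leaving variable may be chosen.

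In this paper, we show that fixing the tie-breaking rule in the customary way is enough to make every run long. Our bounds hold for each sequence of legal drops, so they cover dropping rules that use randomness, memory, or unlimited computation. They concern exact arithmetic and a designated set of starting points, which can be made to contain half of the input.

Ties are essential here. For nondegenerate linear programs, the Kalai–Kleitman argument gives monotone paths of polynomial length in dimension $O(\log n)$, see [12]. Our superpolynomial examples have dimension about $\frac12\log_2 n$.

The idea is to build $d-2$ interchangeable counters. The dropping rule may decide which counter is to be preserved. Farthest insertion then advances exactly that counter, and this resets all the others that are still running. We first realize this mechanism by linear inequalities and then turn the inequalities into points on a sphere. Hiding a linear system in one degenerate vertex is an idea of Megiddo [13], and our uncrossing argument is the standard one for polymatroids [14].

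## 2 Sketch of the Construction

This section recalls the algorithm and introduces a game that describes its behavior at a degenerate center. Section 3 analyzes the game, and Section 4 turns it into a point set.

**Basics.** Let $S\subset\mathbb R^d$ be finite. For an affinely independent $T\subseteq S$, the circumcenter $\operatorname{cc}(T)$ is the point of $\operatorname{aff}(T)$ equidistant from all of $T$. The algorithm of [1] keeps such a set $T$ together with the center $c$ of a ball that contains $S$ and has $T$ on its boundary. Thus $\operatorname{cc}(T)$ is the orthogonal projection of $c$ onto $\operatorname{aff}(T)$.

Initially, $c$ is a point of $S$, the *starting point*, and $T$ consists of a point farthest from it. As long as $c\notin\operatorname{conv}(T)$, one *iteration* does the following.

1. If $c\in\operatorname{aff}(T)$, write $c$ as an affine combination of $T$ and drop a point with negative coefficient.
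2. Move $c$ towards $\operatorname{cc}(T)$, with $T$ staying on the boundary, for as long as the ball contains $S$. If the walk ends early, the points about to leave the ball are the *stoppers*. Insert one of them into $T$.

A *run* is any execution of these steps, finite or not. It uses farthest insertion if each inserted point has maximal distance from $\operatorname{aff}(T)$ among the stoppers. Remaining ties may be broken in any way. This is the insertion rule of [1, Sec. 4] with the rounding tolerances set to zero.

The *excess* of a point $p$ at a center $c$ is $\|p-c\|^2-\|q-c\|^2$, where $q\in T$. It is an affine function of $c$. Hence a point on the current boundary stops the walk at once if and only if its excess at $\operatorname{cc}(T)$ is positive.

**The exchange game.** Let $H$ be a finite set of inequalities $\langle a_h,x\rangle\ge\beta_h$ in $\mathbb R^k$, with nonzero normals $a_h\ge0$. Put
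$$\gamma_h(x)=\beta_h-\langle a_h,x\rangle ,$$
so that $x$ violates $h$ exactly when $\gamma_h(x)>0$. A *basis* is a set $B$ of $k$ inequalities with linearly independent normals. Its *vertex* is the point at which all of them are tight.

In one *round*, an inequality $h$ violated by the current vertex is *offered*. We write
$$a_h=\sum_{b\in B}\alpha_b a_b, \tag{1}$$
and the player replaces some $b\in B$ with $\alpha_b>0$ by $h$. Such a $b$ exists because all normals are nonnegative and $a_h\ne0$. A *play* is a sequence of rounds that continues until the vertex satisfies all of $H$. Offers will correspond to insertions, and the player's moves to drops.

**The inequalities.** Fix $k,m\ge1$ and let $M=k^2+1$. For a nonempty set $I\subseteq[k]=\{1,\dots,k\}$ and an integer $v\ge0$, let $(I,v)$ denote the inequality
$$x(I):=\sum_{i\in I}x_i\ \ge\ |I|^2M^v. \tag{2}$$
We call $v$ its *level*. If $|I|=1$, we call the inequality a *wall*.

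From now on, $H$ consists of all inequalities (2) of levels $0,\dots,m-1$ and the $k$ walls of level $m$. Thus $|H|=m(2^k-1)+k$. The *initial basis* consists of the walls of level $0$, and its vertex is $\mathbf 1=(1,\dots,1)$. At a point satisfying all of $H$, only walls of level $m$ can be tight, so these walls form the only possible *final basis*.

The *class* $\kappa(h)$ of an inequality of level $v$ is $2v+1$ if it is a wall and $2v+2$ otherwise. A play is *greedy* if every offer has the following two properties.

- Its class is smallest among the violated inequalities.
- If it is a wall, it maximizes $\gamma_h$ within its class.

To see the mechanism, take $k=2$ and the basis formed by the walls of level $v<m$. The offer is $x_1+x_2\ge4\cdot5^v$. The player may move to $5^v(1,3)$ or to $5^v(3,1)$, say to the former. The next offer is $x_1\ge5^{v+1}$, and the only legal move leads to $5^v(5,-1)$. The second coordinate must now pass all its earlier walls again. The other choice would have done the same to the first coordinate.

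## 3 The Game in Detail

Let $F\subseteq[k]$ and $0\le v\le m$. An *$(F,v)$-basis* is a basis consisting of

- one wall of level greater than $v$ for each coordinate outside $F$, and
- $|F|$ inequalities $(I,u)$ with $I\subseteq F$ and $u\le v$, which we call its *free part*.

It is *fresh* if its free part consists of walls of level $0$. A vertex is *$v$-feasible* if it satisfies all inequalities of $H$ of level at most $v$. We first show that the coordinates outside $F$ take no part in the game until such a vertex is reached.

**Lemma 1.** *In a greedy play, an $(F,v)$-basis whose vertex is not $v$-feasible is followed by an $(F,v)$-basis.*

*Proof.* Let $x$ be the vertex and $(I,u)$ the offer. By greediness, $u\le v$. Every $j\notin F$ has $x_j\ge M^{v+1}>k^2M^v$.

If $x$ violates a wall of level $0$, then the offer is such a wall, and its coordinate lies in $F$. Otherwise $x\ge\mathbf 1$, so every inequality of level at most $v$ that involves a coordinate outside $F$ is satisfied. In both cases $I\subseteq F$.

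The normals of the free part span $\mathbb R^F$. Hence the other walls have coefficient zero in (1) and cannot be replaced. $\square$

The player has many ways of reaching a $v$-feasible vertex. The next lemma says that the resulting free parts differ only by a permutation of $F$.

**Lemma 2.** *Let $v<m$ and $r=|F|\ge1$. If an $(F,v)$-basis has a $v$-feasible vertex $x$, then $F$ can be ordered as $j_1,\dots,j_r$ so that the free part consists of*
$$(I_t,v),\qquad I_t=\{j_1,\dots,j_t\},\quad t=1,\dots,r.$$
*In particular, $x_{j_t}=(2t-1)M^v$.*

*Proof.* All coordinates of $x$ are at least $M^v$. Since $M>k^2$, no inequality of smaller level is tight, and the whole free part has level $v$.

Let $(I,v)$ and $(J,v)$ belong to it. By $v$-feasibility,
$$(|I|^2+|J|^2)M^v=x(I\cup J)+x(I\cap J)\ge(|I\cup J|^2+|I\cap J|^2)M^v.$$
The last expression exceeds the first by $2\,|I\setminus J|\,|J\setminus I|\,M^v$. So one of $I,J$ contains the other. The free part therefore gives a chain of $r$ distinct nonempty subsets of $F$, and their sizes must be $1,\dots,r$. $\square$

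**Resetting the counters.** Once the player has settled on an order, the next $r$ rounds leave no choice.

**Lemma 3.** *In the situation of Lemma 2, a greedy play reaches a fresh $(F\setminus\{j_1\},v)$-basis after $r$ further rounds. Each of these rounds starts at a vertex that is not $(v+1)$-feasible.*

*Proof.* The walls of level $v+1$ form the first class containing a violated inequality, and $x_{j_1}=M^v$ is the unique smallest coordinate. So the offer is $(\{j_1\},v+1)$. Its normal equals that of $(I_1,v)$, which must therefore be replaced.

Now let $2\le t\le r$. Suppose that $(I_2,v),\dots,(I_{t-1},v)$ have since been replaced by the level-$0$ walls of $j_2,\dots,j_{t-1}$. At the current vertex,
$$x_{j_t}=t^2M^v-M^{v+1}-(t-2)<0.$$
The coordinates $j_{t+1},\dots,j_r$ still have the values given in Lemma 2, and all remaining coordinates are at least $1$ as well. Thus $(\{j_t\},0)$ is the only violated wall of level $0$, and it is offered. Equation (1) reads
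$$e_{j_t}=\mathbf 1_{I_t}-e_{j_1}-\dots-e_{j_{t-1}},$$
where $\mathbf 1_{I_t}$ is the indicator vector of $I_t$. The only positive coefficient is that of $(I_t,v)$, so this inequality is replaced. Induction on $t$ completes the proof. $\square$

**Counting rounds.** Let
$$\Phi(r,v)=\sum_{i=0}^{r}\binom vi .$$
Then $\Phi(r,0)=\Phi(0,v)=1$, and $\Phi(r,v+1)=\Phi(r,v)+\Phi(r-1,v)$ for $r\ge1$.

**Proposition 1.** *Every greedy play from the initial basis has at least $\Phi(k,m)-1$ rounds.*

*Proof.* We show by induction on $v\le m$ that a greedy play from a fresh $(F,v)$-basis needs at least $\Phi(|F|,v)-1$ rounds to reach a $v$-feasible vertex. The proposition is the case $F=[k]$, $v=m$. There is nothing to prove if $v=0$, if $F=\emptyset$, or if such a vertex is never reached.

Consider a fresh $(F,v+1)$-basis with $r=|F|\ge1$. It is also a fresh $(F,v)$-basis. Hence at least $\Phi(r,v)-1$ rounds pass before the first $v$-feasible vertex. By Lemma 1, the basis at that moment is an $(F,v)$-basis.

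By Lemma 3, the next $r$ rounds lead to a fresh $(F\setminus\{j_1\},v)$-basis. At least $\Phi(r-1,v)-1$ more rounds pass before the vertex is $v$-feasible again.

None of the rounds counted starts at a $(v+1)$-feasible vertex. Their number is at least
$$(\Phi(r,v)-1)+r+(\Phi(r-1,v)-1)\ge\Phi(r,v+1)-1. \qquad\square$$

## 4 The Point Set

Let $d=k+2$ and write $\mathbb R^d=\mathbb R^k\times\mathbb R\times\mathbb R$. We call the last coordinate the *height*. Our set contains two almost antipodal points of a sphere, the *anchors*, which can never be dropped. Each inequality becomes a point of the sphere close to the lower anchor. Its direction from the anchor encodes the inequality, and its distance encodes the class.

**Choosing the scales.** Put $K=(k+2)!\,M^{2m}$ and $g_h=(a_h,\beta_h)\in\mathbb R^{k+1}$. The normals are $0/1$ vectors and the $\beta_h$ are integers in $[1,M^m]$, so $2\le\|g_h\|^2\le K-1$.

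Suppose that $h$ is violated at the vertex $x$ of a basis. With the coefficients from (1), we have $\gamma_h(x)=\beta_h-\sum_b\alpha_b\beta_b$. A nonsingular $0/1$ matrix of order $k$ has a determinant of absolute value between $1$ and $k!$. Cramer's rule therefore gives
$$1+\sum_b|\alpha_b|\le K,\qquad 1/K\le\gamma_h(x)\le K. \tag{3}$$

Define
$$\tau_h=K^{-4\kappa(h)},\qquad \delta=K^{-4(2m+2)},\qquad \omega_h=\frac{2(\tau_h+\delta\beta_h)}{\|g_h\|^2+\tau_h^2}.$$
Since $\kappa(h)\le2m+1$, we have $\delta\beta_h\le\tau_h$, and hence
$$2\tau_h/K\le\omega_h\le2\tau_h,\qquad \delta/\omega_h\le 1/(2K^3). \tag{4}$$

**Lemma 4.** *A play in which every offer maximizes $\omega_h\gamma_h(x)$ is greedy.*

*Proof.* Let $h$ and $h'$ be violated, with $\kappa(h)<\kappa(h')$. By (3) and (4),
$$\omega_h\gamma_h(x)\ge2\tau_h/K^2>2\tau_h/K^3\ge\omega_{h'}\gamma_{h'}(x).$$
Moreover, all walls of one level have the same weight $\omega_h$. $\square$

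**The points.** Let
$$u^-=(0,0,0),\qquad u^+=(0,0,2),\qquad o=(0,\delta,1),\qquad p_h=\omega_h\,(a_h,\beta_h,\tau_h).$$
The definition of $\omega_h$ says that $\|p_h\|^2=2\langle p_h,o\rangle$. So the anchors $u^\pm$ and all $p_h$ lie on one sphere around $o$. These points are distinct, as no two of the vectors $g_h$ are proportional.

For $x\in\mathbb R^k$ and $t\in\mathbb R$, put
$$c(x,t)=o+t\,(-x,1,0).$$
This center is equidistant from the anchors, and the excess of $p_h$ relative to them is
$$\|p_h\|^2-2\langle p_h,c(x,t)\rangle=-2t\,\omega_h\gamma_h(x). \tag{5}$$

The set $S$ consists of the anchors, the points $p_h$ for $h\in H$, and one or more *central points* $c(\frac12\mathbf 1,\sigma)$, with $\sigma=\frac1{4k},\frac1{4k+1},\dots$. The central points lie within distance $1/3$ of $o$. All coordinates are rational, with a number of bits polynomial in $|S|$.

For a basis $B$, let $T_B=\{u^-,u^+\}\cup\{p_b:b\in B\}$. These $d$ points are affinely independent. If $x$ is the vertex of $B$, they span the hyperplane through the origin with normal $(-x,1,0)$. Consequently,
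$$\operatorname{cc}(T_B)=c\Big(x,\frac{-\delta}{1+\|x\|^2}\Big),\qquad
\operatorname{dist}\big(p_h,\operatorname{aff}(T_B)\big)=\frac{\omega_h|\gamma_h(x)|}{\sqrt{1+\|x\|^2}}. \tag{6}$$

The following observation will keep the anchors in the support.

**Lemma 5.** *Let a point of height $1$ be an affine combination of the anchors and some points $p_h$. If the coefficients of the latter satisfy $\sum_h|\lambda_h|\le1/4$, then both anchors have positive coefficients.*

*Proof.* The height $z_h=\omega_h\tau_h$ of $p_h$ lies in $(0,2)$. The coefficient of $u^+$ is $\frac12-\sum_h\lambda_hz_h/2$, and that of $u^-$ is $\frac12-\sum_h\lambda_h(1-z_h/2)$. Both are at least $1/4$. $\square$

**Following a run.** We can now describe all runs from a central point, under any insertion rule.

**Lemma 6.** *The runs on $S$ from a central point simulate exactly the plays from the initial basis. At a basis $B$, inserting $p_h$ into $T_B$ corresponds to offering $h$, and then dropping $p_b$ corresponds to replacing $b$. A run that simulates a play of $R$ rounds has $R+d$ iterations, and its ball is not optimal before the last one.*

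*Proof.* *Collecting the anchors.* The point $\frac12\mathbf 1$ violates all of $H$. By (5), the anchors are farther from the starting point than every $p_h$. They are also farther than the other central points. One anchor forms the first support set, and the other stops the first walk at once.

While both anchors are in $T$, the point $\operatorname{cc}(T)$ is the projection of $o$ onto a flat containing $(0,0,1)$, and so lies within distance $\delta$ of $o$. The center thus stays within $1/3$ of $o$, while the radius is at least $1$. Hence no central point becomes a stopper.

*Collecting the initial basis.* The second walk heads for $(0,0,1)=c(0,-\delta)$. It begins with centers $c(\xi\mathbf 1,t)$, where
$$t=(1-\theta)\sigma-\theta\delta,\qquad \xi t=(1-\theta)\sigma/2,$$
and $\theta$ grows from $0$. The value $\xi$ increases from $1/2$ and reaches $1$ while $t$ is still positive. By (5), no $p_h$ is on the boundary before that moment. At that moment, exactly the walls of level $0$ arrive there.

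Suppose that the level-$0$ walls of a set $J\subsetneq[k]$, possibly empty, have been inserted. Then
$$\operatorname{cc}(T)=c\big(\mathbf 1_J,-\delta/(|J|+1)\big).$$
Indeed, this point is equidistant from $T$ by (5). It lies in $\operatorname{aff}(T)$ because its first $k+1$ coordinates equal $\frac{\delta}{|J|+1}\sum_{i\in J}(e_i,1)$.

The current center differs from $\operatorname{cc}(T)$, so nothing is dropped. Each missing wall of level $0$ has positive excess at $\operatorname{cc}(T)$, so one of them is inserted without further movement. After $k+1$ iterations in all, we have $T=T_B$ for the initial basis $B$, and the center is $c(\mathbf 1,t)$ with $t>0$. By (5) and (6), the next walk proceeds unhindered to $o$.

*One round.* Let the center be $o$ and let $T=T_B$, where $B$ has vertex $x$. All $p_h$ are on the boundary. By (5) and (6), the stoppers are exactly the $p_h$ with $\gamma_h(x)>0$. Suppose that one of them is inserted, and put $\gamma=\gamma_h(x)$. The support now spans $\mathbb R^d$.

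From (1) we get $g_h-\sum_b\alpha_bg_b=(0,\gamma)$. Comparing the first $k+1$ coordinates shows that the affine coefficients of $o$ are
$$\lambda_h=\frac{\delta}{\gamma\,\omega_h},\qquad \lambda_b=-\frac{\delta\,\alpha_b}{\gamma\,\omega_b}\quad(b\in B).$$
By (3) and (4), their absolute values sum to at most $1/(2K)\le1/4$. By Lemma 5, the points that may be dropped are therefore exactly the $p_b$ with $\alpha_b>0$. At least one exists, so the algorithm continues. After the drop, the center is still $o$ and the support belongs to the next basis of the play.

*The last walk.* If the play ends, $B$ is the final basis and the center moves from $o$ to $\operatorname{cc}(T_B)$. This strictly shrinks the ball. With $\beta=M^m$, each $p_b$ has the coefficient $\delta\beta/((1+k\beta^2)\omega_b)$ in $\operatorname{cc}(T_B)$. These coefficients are positive, and by (4) their sum is at most $1/4$. Lemma 5 gives $\operatorname{cc}(T_B)\in\operatorname{conv}(T_B)$, and the algorithm stops.

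The number of iterations is $(k+1)+R+1=R+d$. $\square$

**Theorem 1.** *Let $d\ge3$, $m\ge1$, and $n\ge m(2^{d-2}-1)+d+1$. There is a set of $n$ points in $\mathbb Q^d$, of encoding length polynomial in $n$, with the following property. From all but at most $m(2^{d-2}-1)+d$ of the starting points, every run with farthest insertion takes at least*
$$\sum_{i=0}^{d-2}\binom mi$$
*iterations, no matter which points are dropped.*

*Proof.* Take $S$ as above with $k=d-2$. It has $|H|+2=m(2^{d-2}-1)+d$ points on the sphere, and we fill it up with central points. By Lemma 6, a run from a central point simulates a play. By (6), farthest insertion offers an inequality that maximizes $\omega_h\gamma_h(x)$. The play is thus greedy by Lemma 4, and Proposition 1 applies. $\square$

**Corollary 1.** *There are $n$-point sets on which, from at least half of the starting points, every run with farthest insertion takes*

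(i) *$\Omega(n^{d-2})$ iterations, for any fixed dimension $d\ge3$;*

(ii) *at least $n^{(1/4-o(1))\log_2n}$ iterations, in dimension $d=\lfloor\frac12\log_2n\rfloor+2$.*

*Proof.* Let $k=d-2$ and $m=\lfloor n/2^{k+1}\rfloor$. For large $n$ we have $m\ge d$, so at most $n/2$ starting points are excluded in Theorem 1. The bound of the theorem is at least $\binom mk\ge(m/k)^k$, which gives both claims. $\square$

In particular, choosing the starting point uniformly at random leaves the expected number of iterations superpolynomial.

The exponent in (i) is best possible up to an additive constant. A run that never repeats a pair $(T,c)$ drops from each support set at most once, and it has $O(d)$ iterations between consecutive drops. Its length is therefore $O(n^{d+1})$ for fixed $d$.

## 5 Comparisons

**Bland's insertion rule.** Under Bland's insertion rule, an order on $S$ is fixed and the first stopper in this order is inserted. Our point sets then have short runs, so the lower bound is due to the insertion heuristic. The proof traces the vertices of the double description method [15] backwards.

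**Proposition 2.** *For every order on the set $S$ of Section 4 and every central starting point, some run with Bland's insertion rule and suitably chosen drops has fewer than $|S|$ iterations.*

*Proof.* Let $h_1,\dots,h_N$ be the inequalities other than the walls of level $0$, in the given order. By Lemma 6, it suffices to find a play of at most $N$ rounds in which the first violated inequality is always offered, because $N+d=|H|+2<|S|$.

For the analysis only, relax $h_t$ by subtracting $\epsilon^{N+1-t}$ from its right-hand side. For sufficiently small $\epsilon>0$, the following two statements hold for every basis.

(a) If its vertex violates an inequality in the original system, then it does so in the relaxed system.

(b) Suppose that the basis consists of walls of level $0$ and members of $\{h_1,\dots,h_{t-1}\}$. Then in the relaxed system $h_t$ is not tight at its vertex, and $h_t$ is violated only if it is violated in the original system.

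Statement (a) follows by continuity. For (b), the relaxed violation equals the original one minus $\epsilon^{N+1-t}$, up to an error $O(\epsilon^{N+2-t})$.

Let $P_t$ be the polyhedron defined by $x\ge\mathbf 1$ and the relaxed $h_1,\dots,h_t$. By (b), the hyperplane of $h_t$ contains no vertex of $P_{t-1}$. Hence, by induction, exactly $k$ defining inequalities are tight at each vertex of $P_t$. We claim that each of the resulting bases can be reached within $t$ rounds of the original game. This is clear for $t=0$.

A vertex of $P_t$ that is not a vertex of $P_{t-1}$ is the point where an edge of $P_{t-1}$ crosses the hyperplane of $h_t$. Unbounded edges have nonnegative directions, and $a_{h_t}\ge0$. So the edge has an endpoint that violates $h_t$. By induction, the basis $B$ of this endpoint can be reached within $t-1$ rounds. By (a) and (b), $h_t$ is the first inequality violated there.

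Let $b$ be the member of $B$ that is not tight along the edge, and let $w$ be the direction from the endpoint into the edge. Then $0<\langle a_{h_t},w\rangle=\alpha_b\langle a_b,w\rangle$ and $\langle a_b,w\rangle>0$. So the player may replace $b$ by $h_t$, which proves the claim.

By (a), the basis of a vertex of $P_N$ is final. $\square$

**The simplex method.** We say that the simplex method uses the *largest-pivot rule* if, among the variables tied in the ratio test, one with a pivot element of largest absolute value leaves the basis. For a program in inequality form, a simplex basis is given by its nonbasic slack variables.

**Theorem 2.** *For $k,m\ge1$ there is a linear program with $D=k+1$ variables, $n=m(2^k-1)+k+1$ inequalities, and encoding length polynomial in $n$, together with a basis at a nonoptimal vertex, such that the following holds. From this basis, the simplex method with the largest-pivot rule needs at least $\Phi(k,m)-1$ pivots to leave the vertex, for every choice of improving entering variables.*

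*With two more variables and two more inequalities, all constraints through the vertex can be given normals of equal Euclidean length.*

*Proof.* Maximize $t$ over $(x,t)\in\mathbb R^k\times\mathbb R$, subject to $t\le1$ and
$$y_h:=\omega_h(\langle a_h,x\rangle-\beta_ht)\ge0\qquad(h\in H).$$
The origin is a vertex. It is not optimal, since $(M^m\mathbf 1,1)$ is feasible.

Let $B$ be a basis of the game whose vertex violates $h$ by $\gamma>0$. Taking the slacks of $B\cup\{h\}$ as nonbasic gives a simplex basis at the origin. By (1), the objective is expressed as
$$\gamma t=\sum_{b\in B}\frac{\alpha_b}{\omega_b}\,y_b-\frac{y_h}{\omega_h}.$$
The improving variables are thus the $y_b$ with $\alpha_b>0$.

Increasing such a $y_b$ moves in the direction $(x',1)$, where $x'$ is the vertex of $(B\setminus\{b\})\cup\{h\}$. Along this direction, each slack $y_{h'}$ decreases at the rate $\omega_{h'}\gamma_{h'}(x')$. So the inequalities violated by $x'$ are exactly those tied at ratio zero, and their pivot elements are proportional to these rates.

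Start from the initial basis together with an inequality maximizing $\omega_h\gamma_h(\mathbf 1)$. By Lemma 4, the pivots follow a greedy play, and the origin is left only in its last round. Proposition 1 gives the bound.

For the second statement, maximize $t$ over $(z,t)\in\mathbb R^d\times\mathbb R$, subject to $t\le1$ and $\langle p-o,z\rangle-t\ge0$ for the anchors and all points $p=p_h$. The normals $(p-o,-1)$ have equal length.

Suppose that the slacks of $d+1$ affinely independent points $T$ are nonbasic, and let $\lambda_p$ be the affine coefficients of $o$. Then
$$t=-\sum_{p\in T}\lambda_p(\langle p-o,z\rangle-t).$$
So the slack of $q\in T$ is improving exactly when $\lambda_q<0$. When it increases, $z$ is normal to $\operatorname{aff}(T\setminus\{q\})$. The point slacks that decrease are those of the points on the same side of this hyperplane as $o$, and their rates are proportional to their distances from it. These pivots are the rounds of Lemma 6 under farthest insertion, so the same bound holds. $\square$

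With the parameters of Corollary 1, Theorem 2 gives $n^{(1/4-o(1))\log_2n}$ pivots, and $\Omega(n^{D-1})$ pivots for fixed $D$. The latter order is the largest possible for a run that never tries the same line twice, since the constraints determine at most $\binom n{D-1}$ lines through a vertex.

**Limits of the construction.** Our examples are exactly degenerate, and their scales are far beyond double precision. They exclude a polynomial worst-case guarantee for farthest insertion, but they do not conflict with the measurements in [1]. We do not know whether farthest insertion can force exponentially many iterations under every dropping rule. Nor do we know whether Bland's insertion rule can force superpolynomially many under every dropping rule on other point sets.
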